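# The Price of Coherence in Phase I Cancer Trial Designs

Claude

*Autonomous unpublished manuscript*

**Summary.** A dose-finding design is coherent if it never escalates directly after a toxicity and never de-escalates directly after a non-toxicity. Designs that take account of future patients can break this rule, and we ask how much it costs to obey it. We show that every design can be converted into a coherent one whose global risk is at most $1/p+4$ times as large, where $p\le 1/2$ is the target toxicity rate. The conversion uses no model, prior or loss function. The bound holds simultaneously for all monotone dose-toxicity curves, all horizons and discount factors, and all losses that grow away from the target dose. The factor cannot be reduced below $1/p$, or below $1/p-1$ in the two-parameter logistic model. By contrast, coherence imposed on cohorts can have an unbounded price. We also give a fixed prior for which the look-ahead design of Bartroff and Lai (2011), however it is tuned, is unboundedly worse than the best coherent design.

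## 1. Introduction

A Phase I cancer trial searches for the *maximum tolerated dose* (MTD), at which a prescribed proportion $p$ of patients have a *dose limiting toxicity* (DLT). Each dose is both a treatment for one patient and an experiment on behalf of later ones. The continual reassessment method (CRM) of O'Quigley, Pepe and Fisher (1990) and the escalation with overdose control (EWOC) design of Babb, Rogatko and Zacks (1998) attend to the first role. Bartroff and Lai (2010, 2011) combined the two roles in a "global risk," and in the second paper proposed a design that reduces it by looking one patient ahead. A separate ethical demand is the coherence principle of Cheung (2005): the dose should not be raised directly after a DLT, nor lowered directly after a non-DLT.

These demands can conflict. In the Bayesian setting of Table 1 of Bartroff and Lai (2011), the look-ahead designs have the smallest risks, and they violate coherence in 14–15% of their moves. That paper describes how coherence can be enforced, but not what is lost by enforcing it. How much larger can the global risk of the best coherent design be than that of the best design?

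To our knowledge, no bound has been given. Earlier work decides whether particular designs are coherent; see Cheung (2005), Tighiouart and Rogatko (2010), Wheeler (2018) and Wages et al. (2020). Cheung (2010, Section 2.3.1) cautions that coherence may be at odds with efficient estimation, and notes that in practice it is often enforced by restricting the offending moves, as in Faries (1994). Results on other ethical constraints suggest that the cost could be large. Always treating at the estimated MTD rules out strong consistency over all monotone curves on a finite dose set (Azriel, Mandel and Rinott, 2011). Requiring monotone actions worsens the order of the regret in bandit problems (Chen, 2021).

In this paper we determine the worst-case cost of coherence up to an additive constant. Section 2 formulates the problem. Section 3 gives a scheme that makes any design coherent, and bounds its effect on the patients in the trial and on the terminal estimate. Section 4 shows that the bound is nearly attained, and that no such bound holds for cohort-wise coherence or for the look-ahead design.

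## 2. Dose-Toxicity Curves, Loss Functions and the Price of Coherence

Let the dose space $\mathcal X$ be an interval or a finite set of real numbers, and let $F:\mathcal X\to[0,1]$ be nondecreasing. Given the past, the $i$th patient, treated at dose $x_i$, has outcome $y_i=1$ (DLT) with probability $F(x_i)$ and $y_i=0$ otherwise. By an MTD we mean a number $\eta$ such that $F(x)\le p$ for $x<\eta$ and $F(x)\ge p$ for $x>\eta$. The standard example is the logistic model

$$\operatorname{logit}F(x)=\operatorname{logit}p+\beta(x-\eta),\qquad \beta>0. \tag{1}$$

A loss $h:\mathcal X\to[0,\infty)$, which may depend on $F$ and $\eta$, is called *V-shaped* if it is nonincreasing for $x\le\eta$, nondecreasing for $x\ge\eta$, and zero at $\eta$ when $\eta\in\mathcal X$. Examples are the EWOC loss

$$h(x)=\omega(\eta-x)^++(1-\omega)(x-\eta)^+,\qquad 0<\omega<1, \tag{2}$$

the squared error loss of CRM, the "inverted" loss of Bartroff and Lai (2011), and the overdose indicator $1\{x>\eta\}$. For weights $w_1\ge w_2\ge\cdots\ge0$, the risk of a design $D$ at $F$ is

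$$R(D)=E\sum_{i\ge1}w_i\,h(x_i). \tag{3}$$

The choice $w_i=1\{i\le n\}$ describes a trial of $n$ patients. Taking $w_i=\delta^{i-1}$ with $0<\delta<1$, and integrating over a prior $\Pi$ on curves, gives the discounted global risk of Bartroff and Lai (2011).

We call a dose *permitted* for patient $i+1$ if it is at most $x_i$ when $y_i=1$, and at least $x_i$ when $y_i=0$. Every dose is permitted for the first patient. A design is coherent if it uses only permitted doses. Let $V(\Pi,\delta)$ be the infimum of the global risk over all designs, and $V_c(\Pi,\delta)$ the infimum over coherent designs. The *price of coherence* is the ratio $V_c/V$.

Randomized designs are handled throughout by conditioning on the randomization. A design $D$ is then a map $d$ from finite binary strings to doses, with $x_{i+1}=d(y_1\cdots y_i)$. We write $|v|$ for the length of a string $v$, and $P_D(v)$ for the probability that the outcomes under $D$ begin with $v$.

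The obvious way of making a design coherent carries no general guarantee.

*Example 1: Restricting the forbidden moves.* Let $\mathcal X=\{0,1/2,1\}$, $F(0)=F(1/2)=0$, $F(1)=p$ and $\eta=1$. Suppose $D$ starts at $1/2$, asks for dose $0$ until that dose has been tried, and then uses dose $1$. Only two patients incur a loss. If each forbidden request is replaced by the nearest permitted dose, the trial waits for a DLT that never comes, and every patient receives dose $1/2$. Under (2), the ratio of the discounted risks tends to infinity as $\delta\to1$.

## 3. Enforcing Coherence at Bounded Cost

### 3.1 Deferring and Repaying Forbidden Doses

A long wait for permission to de-escalate is itself informative. It suggests that the current dose is rarely toxic, and by monotonicity the same is then true of the lower dose that was requested. We can therefore guess the missing outcome, let the design proceed, and check the guess once a DLT allows it. Proceeding on a guess and rolling back is a familiar idea in computing (Jefferson, 1985). Running a given algorithm on a separately kept record of observations has been used for bandits with delayed feedback (Joulani, György and Szepesvári, 2013).

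Fix an integer $k\ge3$. The following design $D_k$ keeps a binary string $z$, called the *record*, which it presents to $D$ in place of the actual outcomes. The record is initially empty.

*Defer-and-repay scheme:*

1. *Follow.* As long as $d(z)$ is permitted, give it to one patient and append the outcome to $z$. When $d(z)$ is not permitted, let $\sigma$ be the most recent outcome and go to Step 2.

2. *Defer.* Treat a batch of patients, one at a time, at dose $d(z)$ if it is permitted and at the most recent dose otherwise. End the batch at the first outcome different from $\sigma$, or after $k$ patients. If the batch received $d(z)$, append its first outcome to $z$. If not, list $d(z)$ as a *debt* and append $\sigma$ to $z$ as a *provisional* entry. If the batch has $k$ outcomes equal to $\sigma$, call it *unanimous* and repeat Step 2. Otherwise go to Step 3.

3. *Repay.* Take the debts in increasing order of dose if $\sigma=0$, and in decreasing order if $\sigma=1$, with ties in the order incurred. For each debt, treat one patient at that dose; the outcome is the correct value of the corresponding provisional entry. If it differs from $\sigma$ and further debts remain, repeat the dose until the outcome $\sigma$ occurs. When all debts are cleared, correct the earliest wrong provisional entry, if there is one, and delete all entries after it. Return to Step 1.

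If $D$ is coherent, the scheme never leaves Step 1 and $D_k=D$. In Example 1 it treats $k+1$ patients at dose $1/2$ and moves on to dose $1$. It visits dose $0$ once, after the first DLT, and then returns to dose $1$ for good.

### 3.2 Risk to Patients in the Trial and Information for Future Patients

The following theorem, proved in the Appendix along with the others, is our main result. Put

$$C_k(p)=\frac{k}{k-1}\max\left\{k+1,\ \frac1{p(1-p)}\right\}.$$

**Theorem 1.** *For every design $D$, the design $D_k$ is coherent, and*

$$R(D_k)\le C_k(p)\,R(D) \tag{4}$$

*for every nondecreasing $F$, every V-shaped loss and all nonincreasing weights. If $p\le1/2$, then moreover:*

*(a) The choice $k=\lfloor 1/\{p(1-p)\}\rfloor-1$ gives $C_k(p)\le 1/p+4$. Hence*

$$V_c(\Pi,\delta)\le(1/p+4)\,V(\Pi,\delta)\quad\text{for all }\Pi\text{ and }\delta.$$

*(b) If only escalation after a DLT is forbidden, a variant of the scheme obeys this rule and satisfies (4) with the constant $6$.*

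Since (4) holds curve by curve, it remains valid when the model behind $D$ is misspecified. The same design $D_k$ also serves all losses at once. For instance, it controls the EWOC risk, the expected number of overdosed patients and the expected number of underdosed patients, each at every horizon.

The scheme also nearly preserves any inference that $D$ would make at the end of the trial, provided the sample size may be random.

**Theorem 2.** *Stop $D_k$ when it is first about to treat a patient in Step 1 or 2 with a record of length $n$. Let $Z$ be that record and $T$ the number of patients treated. For every nondecreasing $F$,*

$$ET\le(k+3)n,\qquad P(Z=v)\le\frac{k}{k-1}P_D(v)\quad\text{for all }v\in\{0,1\}^n.$$

*For every V-shaped loss, $E\sum_{i\le T}h(x_i)$ is at most $C_k(p)$ times the expected loss of the first $n$ patients under $D$.*

Applying the terminal estimator of $D$ to $Z$ therefore multiplies the expectation of any nonnegative terminal loss by at most $k/(k-1)$. With $k=3$, every $n$-patient design has a coherent counterpart that uses at most $6n$ patients on average. Its mean squared error, and its probability of selecting a wrong dose, are at most $3/2$ times those of the original. This includes the sequential $c$- and $D$-optimal designs discussed by Bartroff and Lai (2011).

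## 4. Lower Bounds and Comparisons

### 4.1 Sharpness of the Factor $1/p$

**Theorem 3.** *Let $\mathcal X=[0,1]$ and let $h$ be the EWOC loss. The supremum of $V_c/V$ over discount factors and two-point priors on continuous, strictly increasing curves is at least $1/p$. For two-point priors in the logistic model (1) it is at least $1/p-1$. Both statements remain true if only de-escalation after a non-DLT is forbidden.*

For $p\le1/2$ the worst-case price of coherence thus lies between $1/p$ and $1/p+4$; Table 1 gives some values. The two halves of the principle behave differently. By Theorem 1(b), the ban on escalation after a DLT costs at most an absolute constant. The growth like $1/p$ comes from the ban on de-escalation, which can keep patients above the MTD until one of them has a DLT.

**Table 1.** *Bounds on the worst-case price of coherence.*

| $p$ | Lower bound, logistic curves | Lower bound, monotone curves | Upper bound | $k$ |
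|---|---|---|---|---|
| 1/3 | 2 | 3 | 6.75 | 3 |
| 1/4 | 3 | 4 | 7.12 | 4 |
| 1/5 | 4 | 5 | 7.82 | 5 |
| 1/10 | 9 | 10 | 12.35 | 10 |

### 4.2 Coherence Imposed on Cohorts

For cohorts of size $m$, the group coherence of Cheung (2010) forbids de-escalation after a cohort whose DLT proportion is at most $p$. Theorem 1 does not extend to this rule, even for $m=3$ and $p=1/3$.

**Theorem 4.** *Let $m\ge1/p$ and let $h$ be the EWOC loss. For every $M$ there are a set of three doses, a prior on nondecreasing curves and a finite horizon with the following property. Every group coherent design has Bayes risk greater than $M$ times that of some unrestricted design with the same cohort size.*

At a dose with small DLT probability $b$, a guessed non-DLT at a lower dose is wrong with probability at most $b$. Ordinary coherence supplies opportunities to check it at the matching rate $b$. Under group coherence with $m\ge1/p$, two DLTs are needed, and the rate falls to $O(b^2)$.

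### 4.3 The Look-Ahead Design

Let $r(\Pi)=\min_xE_\Pi h(x)$. When the current posterior is $\Pi$, the design of Bartroff and Lai (2011, Section 3.2) chooses $x$ to minimize

$$E_\Pi h(x)+\lambda\,E\,r(\Pi_{x,y}), \tag{5}$$

where $\Pi_{x,y}$ is the posterior after a further outcome $y$ at dose $x$. With loss (2) and $\lambda=0$ this is EWOC. Their device for enforcing coherence is to minimize over permitted doses only. They conjectured that, with $\lambda$ suitably chosen as a function of $\delta$, the global risk of (5) approximates the optimum. The next result shows that this needs a condition on the prior.

**Theorem 5.** *Let $\mathcal X=[0,1]$, let $h$ be the EWOC loss, and write $N=1/(1-\delta)$. There are a prior $\Pi$ in the logistic model and constants $c,C>0$, none depending on $\delta$, such that for all $N\ge2$,*

$$V_c(\Pi,\delta)\le C(\log N)^5,$$

*while for every $\lambda\ge0$ the design (5), with or without coherence enforced, has global risk at least $c\sqrt N/(\log N)^2$.*

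The proof uses a known weakness of one-step rules: a single observation has no value if it cannot change the next decision (see Frazier and Powell, 2010). In the worst case, then, limited look-ahead costs an unbounded factor, whereas coherence costs a bounded one.

## 5. Conclusion and Discussion

For any monotone model and any prior, coherence multiplies the optimal global risk by at most $1/p+4$. In particular it never changes the rate at which that risk grows with the horizon. The term $1/p$ cannot be improved, and it arises from the restriction on de-escalation.

These are worst-case results, and the priors in Section 4 are deliberately extreme. The prior in Theorem 5 is discrete, so the theorem does not decide the conjecture for the uniform prior of the colon cancer example used by Bartroff and Lai. We have not studied $D_k$ by simulation. It can skip dose levels when repaying debts, and we offer it as a proof of what coherent designs can achieve rather than as a protocol for a small trial.

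We have not determined the exact worst-case price within $[1/p,\,1/p+4]$. Nor do we know whether restricting the moves of the Bayes optimal rule itself has a bounded price.

## Appendix

We say that a string $v$ is *called* when the record equals $v$ and Step 1 is about to treat a patient, or Step 2 is about to start a batch.

Consecutive repetitions of Step 2 call strings $z,z\sigma,\dots,z\sigma^{L-1}$. After the ensuing Step 3, the record is either $z\sigma^L$ or $z\sigma^j(1-\sigma)$ for some $j<L$. Every later record extends this one, and none of the strings just called does. It follows that each string is called at most once, and only after all its proper prefixes. Since each call treats at least one patient, at least $|v|$ patients are treated before $v$ is called.

The *primary* patient of $v$ is the one whose outcome at dose $d(v)$ determines the entry following $v$. This is the patient in Step 1, the first member of a batch that receives $d(v)$, or the patient who repays the debt. Each string has at most one primary patient. All other patients are called *repeats*, since each receives the same dose as the preceding patient.

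**Lemma 1.** *For every string $v$, $P(v\text{ is called})\le \frac{k}{k-1}P_D(v)$.*

*Proof.* Draw in advance independent variables $Y_v\sim\mathrm{Bern}(F(d(v)))$, one for each string. Use $Y_v$ as the outcome of the primary patient of $v$, and draw the outcomes of repeats afresh. This generates the trial with the correct distribution, because each $Y_v$ is used at most once.

Call $v$ *genuine* if each of its entries equals $Y_u$, where $u$ is the prefix preceding that entry. Then $P(v\text{ is genuine})=P_D(v)$. It suffices to show that

$$e(v):=P(v\text{ is called and is not genuine})\le P_D(v)/(k-1). \tag{6}$$

This holds for the empty string. Assume it for $v$, fix $y\in\{0,1\}$, and put $s=P(Y_v=y)$.

The record is genuine throughout Step 1 and on first entering Step 2. So if $vy$ is called and is not genuine, then $v$ was called in Step 2 with $\sigma=y$, and its batch was unanimous.

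Condition on the trial up to the call of $v$ and on the variables $Y_u$ for the proper prefixes $u$ of $v$. This determines whether $v$ is genuine, and leaves the law of $Y_v$ unchanged. The batch dose is at least $d(v)$ if $\sigma=0$, and at most $d(v)$ if $\sigma=1$. By monotonicity of $F$, when $\sigma=y$ the batch is unanimous with conditional probability at most $s^k$.

If $v$ is genuine and $vy$ is not, then also $Y_v\ne y$. A unanimous batch is then possible only if it does not contain the primary patient of $v$, in which case its outcomes are conditionally independent of $Y_v$. Therefore

$$e(vy)\le s^ke(v)+s^k(1-s)P_D(v)\le\frac{sP_D(v)}{k-1}\left\{ks^{k-1}-(k-1)s^k\right\}.$$

The expression in braces increases on $[0,1]$ to the value $1$, and $sP_D(v)=P_D(vy)$. This proves (6). ∎

Define $\phi(a)=a^{-1}+1+a+\cdots+a^{k-1}$, with $\phi(0)=\infty$.

**Lemma 2.** *Each patient can be assigned to a string so that the following holds for every $v$, with $a=F(d(v))$. The patients assigned to $v$ are treated after $v$ is called, and at doses at most $d(v)$. Given that $v$ is called, their expected number is at most $\phi(a)$.*

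*There is a second assignment with the same properties, except that the doses are at least $d(v)$ and the bound is $\phi(1-a)$.*

*Proof.* A repeat whose outcome differs from that of the preceding patient is always followed by a primary patient. Indeed, in Step 2 such an outcome starts Step 3, and there is at least one debt. In Step 3 it ends a wait, and another debt remains. Hence every repeat follows an outcome equal to that of the most recent primary patient.

The repeats that follow a DLT are those in Step 2 with $\sigma=1$ and those in Step 3 with $\sigma=0$. The next three rules therefore cover all patients.

(i) Assign to $v$ its primary patient and, if that patient has no DLT, all the repeats that immediately follow. They all receive $d(v)$, and the sequence ends no later than the first DLT. Their expected number is at most $1/a$.

(ii) If $v$ is called in Step 2 with $\sigma=1$, assign to $v$ the repeats in its batch. Their dose is at most $d(v)$, and the batch ends at the first non-DLT or after $k$ patients. Their expected number is at most $1+a+\cdots+a^{k-1}$.

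(iii) In Step 3 with $\sigma=0$, consider the wait, possibly empty, that follows the repayment of a debt other than the last one repaid. Assign it to the string that incurred this debt if that string's batch was unanimous. Otherwise assign it to the string that incurred the next debt to be repaid. The latter string's batch was unanimous, because only the final batch of Step 2 is not, and its debt is at least as high a dose.

Under (iii), a string $v$ receives at most two waits, both at doses at most $d(v)$. It receives none unless it was called in Step 2 with $\sigma=0$ and had a unanimous batch. Given such a call, this has probability at most $(1-a)^k$, which is zero if $a=1$. If $a<1$, each wait has expected length at most $a/(1-a)$, given the trial up to the start of Step 3. The expected contribution of (iii) is thus at most $2a(1-a)^{k-1}\le1$.

Rules (ii) and (iii) require different values of $\sigma$ at the call of $v$, so only one of them applies. Adding (i) gives $\phi(a)$.

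The scheme is unchanged if we reverse the order of the doses and interchange the outcomes $0$ and $1$. This gives the second assignment. ∎

*Proof of Theorem 1.* Steps 1 and 2 use only permitted doses. Suppose $\sigma=0$. The doses in Step 2 are nondecreasing, every debt is lower than the last of them, and Step 2 ends with a DLT. The move to the lowest debt is therefore permitted. Each subsequent change of dose in Step 3 is upward and follows a non-DLT. The case $\sigma=1$ is symmetric, so $D_k$ is coherent.

Put $K=1/p+1/(1-p)=1/\{p(1-p)\}$. Since $\phi$ is convex, $\phi(p)\le K$ and $\phi(1)=k+1$, we have $\phi(a)\le\max(K,k+1)$ for $a\ge p$. The same bound holds for $a\ge1-p$.

Write $h=h_++h_-$, where $h_+(x)=h(x)1\{x>\eta\}$ and $h_-(x)=h(x)1\{x<\eta\}$. The function $h_+$ is nondecreasing, and it vanishes unless $F(x)\ge p$. Under the first assignment of Lemma 2, a patient $i$ assigned to $v$ has $w_i\le w_{|v|+1}$ and $h_+(x_i)\le h_+(d(v))$. The two lemmas give

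$$
\begin{aligned}
E\sum_iw_ih_+(x_i)&\le\max(K,k+1)\sum_vw_{|v|+1}h_+(d(v))\,P(v\text{ is called})\\
&\le C_k(p)\sum_vw_{|v|+1}h_+(d(v))\,P_D(v).
\end{aligned}\tag{7}
$$

The last sum is the risk of $D$ for the loss $h_+$. The second assignment gives the same inequality for $h_-$, and adding the two proves (4).

For (a), note that $K\ge4$. So $k=\lfloor K\rfloor-1\ge3$, and

$$C_k(p)-\frac1p=\frac1{1-p}+\frac K{\lfloor K\rfloor-2}.$$

If $K\ge5$, each term on the right is at most $2$. If $K<5$, then $1/4<p\le1/2$ and the right side equals $1/(2p)+3/\{2(1-p)\}$. This function is convex and equals $4$ at both $p=1/4$ and $p=1/2$. Integrating (4) over $\Pi$ and taking the infimum over $D$ completes (a).

For (b), take $k=3$, regard every de-escalation as permitted, and omit the waits in Step 3. Then $\sigma$ is always $1$. Step 3 escalates only at its start, after a non-DLT. The proof of Lemma 1 is unchanged.

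For $h_+$, assign to $v$ its primary patient and its batch. These are at most $4$ patients, with doses at most $d(v)$. For $h_-$, assign to $v$ its primary patient and the repeats that immediately follow. They all receive $d(v)$, and the sequence ends no later than the first non-DLT. When $d(v)<\eta$, their expected number is at most $1/(1-p)\le2$. The argument for (7) now gives the constant $4\cdot\frac32=6$. ∎

*Proof of Theorem 2.* Put $T=\infty$ if the trial never stops. In both assignments of Lemma 2, each of the first $T$ patients is assigned to a string of length less than $n$. Summing over these strings as in (7) proves the assertion about the loss.

Apply the same argument to $h_+=1\{F\ge1/2\}$ and $h_-=1\{F<1/2\}$, with $1/2$ in place of $p$. It gives

$$ET\le C_k(1/2)\,n=\frac{k(k+1)}{k-1}\,n\le(k+3)n.$$

In particular $T$ is finite almost surely. Finally, $Z=v$ implies that the unstopped scheme calls $v$, so Lemma 1 bounds $P(Z=v)$. ∎

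*Proof of Theorem 3.* Let $F_0$ be the logistic curve with MTD $0$ and slope $\varepsilon$. Let $F_1$ have MTD $1-\varepsilon$, and be either the logistic curve with slope $\varepsilon^{-2}$ or the piecewise linear curve through $(0,p-\varepsilon)$, $(1-\varepsilon,p)$ and $(1,1)$. Put $b=F_0(1)$ and $q=F_1(0)$. As $\varepsilon\to0$ we have $b\to p$, $F_1(1)\to1$ and $q\to q_0$, where $q_0=0$ in the first case and $q_0=p$ in the second.

Choose the prior masses so that $\pi_0(1-\omega)=p\,\pi_1\omega$, and measure Bayes risks in units of $\pi_1\omega$.

Consider a design that never de-escalates after a non-DLT. Let $A_j$ be the event that the first $j-1$ patients all have DLTs, and let $u_j$ be the $j$th dose on $A_j$. Under either curve, $P(A_j)\ge q^{j-1}$. The risk at $F_1$ is thus at least $\omega\sum_j(\delta q)^{j-1}(1-\varepsilon-u_j)^+$.

On $A_j$, consider the block of patients that starts with patient $j$ and ends with the first DLT at or after $j$. All of them receive at least $u_j$, and the blocks arising from different $j$ are disjoint. Under $F_0$, given $A_j$, the block contains patient $j+i$ with probability at least $(1-b)^i$. The risk at $F_0$ is therefore at least $(1-\omega)G\sum_j(\delta q)^{j-1}u_j$, where $G=1/(1-\delta+\delta b)$. Since $pG\le1$, the Bayes risk is at least

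$$\sum_{j\ge1}(\delta q)^{j-1}\left\{pGu_j+(1-\varepsilon-u_j)^+\right\}\ge\frac{pG(1-\varepsilon)}{1-\delta q}.$$

Now consider the incoherent design that uses dose $1$ until the first non-DLT and dose $0$ thereafter. Its risk at $F_0$ is at most $(1-\omega)/(1-b)$. Its risk at $F_1$ is at most $\varepsilon/(1-\delta)+\{1-F_1(1)\}/(1-\delta)^2$. Hence $V\le p/(1-p)+o(1)$ as $\varepsilon\to0$ with $\delta$ fixed.

Letting $\varepsilon\to0$ and then $\delta\to1$ shows that the supremum of the ratio is at least $(1-p)/\{p(1-q_0)\}$. This equals $1/p-1$ for $q_0=0$ and $1/p$ for $q_0=p$. ∎

*Proof of Theorem 4.* Take $\mathcal X=\{0,\varepsilon,1\}$ and $0<b<\min(p,1/2)$. Let the trial have $n=\lceil b^{-2}\rceil$ cohorts, with unit weight for each patient. Consider three curves, listed by their values at the three doses:

$$F_1=(b,b,p),\qquad F_2=(0,b,1),\qquad F_3=(0,1,1).$$

Take their MTDs to be $1,\varepsilon,\varepsilon$, and give them the unnormalized prior masses $1,\varepsilon^{-1},\varepsilon^{-2}$.

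An unrestricted design can use dose $\varepsilon$ until a cohort contains a non-DLT, and then dose $0$ for $t=\lceil b^{-1}\log n\rceil$ cohorts. Thereafter it uses dose $1$ if a DLT occurred at dose $0$, and dose $\varepsilon$ otherwise. Its risk is $0$ at $F_3$ and at most $\varepsilon mt$ at $F_2$. At $F_1$ it is at most $m\{2+t+n(1-b)^t\}\le m(t+3)$. Its Bayes risk is thus at most $m(2t+3)$.

A group coherent design falls into one of three cases.

- Its first dose is not $\varepsilon$. Then $F_3$ contributes at least $\varepsilon^{-2}\min\{\omega\varepsilon,(1-\omega)(1-\varepsilon)\}$.
- It moves to dose $1$ after some history in which only dose $\varepsilon$ was used. That history has probability at least $b^{mn}$ under $F_2$, which contributes at least $\varepsilon^{-1}b^{mn}(1-\omega)(1-\varepsilon)$.
- Otherwise, since $1/m\le p$, it stays at $\varepsilon$ at least until some cohort has two or more DLTs. Under $F_1$, with probability at least $1/2$, none of the first $n'=\lfloor(mb)^{-2}\rfloor$ cohorts does. So $F_1$ contributes at least $mn'\omega(1-\varepsilon)/2$.

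For fixed $b$, the first two bounds tend to infinity as $\varepsilon\to0$. For small $\varepsilon$, the third bound therefore holds in all cases. Since $n'/t\to\infty$ as $b\to0$, the theorem follows. ∎

*Proof of Theorem 5.* Let $F_0$ have MTD $0$ and slope $1$. For $j\ge1$, let $F_j$ have MTD $\eta_j=2^{-j-1}$ and slope $(1+1/j)/(1-\eta_j)$. Let the prior masses $\pi_j$, $j\ge1$, be proportional to $j^{-2}$, with $(1-\pi_0)/\pi_0=e^{-2}(1-\omega)/\omega$.

The logits of $F_j$ and $F_0$ differ by at most $3\eta_j$ at dose $0$ and by $1/j$ at dose $1$. By linearity they differ by at most $1$ at every dose.

Let $L$ be the posterior odds against $F_0$ divided by the prior odds. It is a mixture of likelihood ratios, and hence a nonnegative martingale with mean $1$ under $F_0$. A Bernoulli log-likelihood is $1$-Lipschitz in the logit, so one observation multiplies $L$ by at most $e$.

If $L<e^2$, the posterior mass of $\{\eta=0\}$ exceeds $\omega$, and $0$ is the unique minimizer of the posterior expected loss. If $L<e$, this remains true after any one further observation. By iterated expectation, the second term of (5) is then $\lambda$ times the current posterior mean of $h(0)$, whatever the value of $x$. Thus, for every $\lambda$, the design uses dose $0$ until $L$ reaches $e$. Enforcing coherence does not change this.

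Let $B$ be the event that $L$ stays below $e$ during $\lfloor N\rfloor$ observations at dose $0$. The maximal inequality gives $P_0(B)\ge1-e^{-1}$. Choose $j$ with $1/12<\eta_j\sqrt N\le1/6$, so that $j=O(\log N)$.

Two Bernoulli laws whose logits differ by $t$ have Kullback–Leibler divergence at most $t^2/8$. By Pinsker's inequality,

$$P_j(B)\ge1-e^{-1}-\tfrac34\eta_j\sqrt N>\tfrac12 .$$

On $B$, at least the first $N$ patients receive dose $0$. The global risk is therefore at least

$$\tfrac12\pi_j\,\omega\eta_j\,N(1-e^{-1})\ge c\sqrt N/(\log N)^2 .$$

For the upper bound, let $J=\lceil\log_2N\rceil$ and $f_j=F_j(1)$. The numbers $f_1,f_2,\ldots$ decrease to $f_0>p$. Moreover $f_j-f_{j+1}\ge\Delta:=c_1J^{-2}$ for $1\le j\le J$, where $c_1>0$ depends only on $p$.

Treat $n_0=\lceil2\Delta^{-2}\log(2N)\rceil$ patients at dose $1$, and select the index $i\in\{1,\dots,J+1\}$ for which $f_i$ is nearest to their DLT proportion. Continue at dose $1$ until the next DLT, and use dose $\eta_i$ thereafter. This design is coherent.

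By Hoeffding's inequality, the proportion differs from its mean by less than $\Delta/2$ with probability at least $1-1/N$. On that event, $i=j$ if the true curve is $F_j$ with $1\le j\le J$. For every other curve, $i=J+1$ and the loss at $\eta_i$ is at most $\eta_{J+1}\le1/N$. Since $h\le1$ and the weights sum to $N$, the global risk is at most $n_0+1/p+2=O\{(\log N)^5\}$. ∎

## References

Azriel, D., Mandel, M., and Rinott, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *Journal of Statistical Planning and Inference* **141**, 2759–2768.

Babb, J., Rogatko, A., and Zacks, S. (1998). Cancer phase I clinical trials: Efficient dose escalation with overdose control. *Statistics in Medicine* **17**, 1103–1120.

Bartroff, J. and Lai, T. L. (2010). Approximate dynamic programming and its applications to the design of phase I cancer trials. *Statistical Science* **25**, 245–257.

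Bartroff, J. and Lai, T. L. (2011). Incorporating individual and collective ethics into phase I cancer trial designs. *Biometrics* **67**, 596–603. arXiv:1108.1223.

Chen, N. (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

Cheung, Y. K. (2005). Coherence principles in dose-finding studies. *Biometrika* **92**, 863–873.

Cheung, Y. K. (2010). Stochastic approximation and modern model-based designs for dose-finding clinical trials. *Statistical Science* **25**, 191–201.

Faries, D. (1994). Practical modifications of the continual reassessment method for phase I cancer clinical trials. *Journal of Biopharmaceutical Statistics* **4**, 147–164.

Frazier, P. I. and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis* **7**, 378–403.

Jefferson, D. R. (1985). Virtual time. *ACM Transactions on Programming Languages and Systems* **7**, 404–425.

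Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. In *Proceedings of the 30th International Conference on Machine Learning*.

O'Quigley, J., Pepe, M., and Fisher, L. (1990). Continual reassessment method: A practical design for phase 1 clinical trials in cancer. *Biometrics* **46**, 33–48.

Tighiouart, M. and Rogatko, A. (2010). Dose finding with escalation with overdose control (EWOC) in cancer clinical trials. *Statistical Science* **25**, 217–226.

Wages, N. A., Iasonos, A., O'Quigley, J., and Conaway, M. R. (2020). Coherence principles in interval-based dose finding. *Pharmaceutical Statistics* **19**, 137–144.

Wheeler, G. M. (2018). Incoherent dose-escalation in phase I trials using the escalation with overdose control approach. *Statistical Papers* **59**, 801–811.
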